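\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Alp}{Alpha}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dataset}{\mathcal{D}}
\newcommand{\man}{\mathcal{M}}

\newtheorem*{thma}{Theorem A}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}

\title{Robust alpha shapes from optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{CD}, Carlsson and DePaul attach a transport map to a kernel density estimator, and draw the vertices of an alpha complex from the resulting pushforward measure. We run the Euclidean form of this construction backwards, treating the data itself as the pushforward. The outcome is a weighted alpha complex, with vertices among the data points and weights given by a convex program, whose barcode is a H\"older continuous function of the empirical measure. Suppose the data lies on a $k$-dimensional manifold, an $\epsilon$-fraction of it is replaced by arbitrary outliers, and the rest is moved by $\delta$. For $k\geq 3$ the barcode changes by at most $O(\epsilon^{2/k})+\delta^{1-o(1)}$, uniformly in the sample size, and for curves and surfaces the first term is linear up to logarithms. No isometry-invariant choice of weights has better exponents. As an application, one level of the complex recovers the homotopy type of a manifold from a corrupted sample, with no denoising step.
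\end{abstract}

\section{Introduction}

Suppose $\dataset=\{y_1,\dots,y_N\}\subset\R^d$ is a point cloud with empirical measure $\nu$. Given a bandwidth $h>0$ and weights $w_i\geq0$, consider the function
\begin{equation}\label{eq:max}
F(z)=\max_i\, w_i\exp(-|z-y_i|^2/4h^2).
\end{equation}
Its super-level sets are unions of balls centered at data points, so their persistent homology is computed exactly by a \emph{weighted alpha complex} \cite{Edels}. Equal weights give the ordinary alpha filtration, which a single outlier can ruin. Kernel density estimators and the distance to a measure (DTM) are stable under perturbations of $\nu$, outliers included \cite{PWZ,CCM}. But the former are not described by finitely many balls, and the latter requires a Voronoi diagram of high order.

Several authors have tried to get both benefits, by using one ball for each data point and setting its weight with a robust statistic \cite{GMM,BCOS,Anai,VSFK}. The resulting guarantees involve a constant multiplicative factor, a Hausdorff distance, or an additive error that need not vanish as the two measures approach each other. The degree bifiltrations lose a constant factor as well \cite{BL}. This is a real discontinuity. Put half of the mass at each of $\pm h/2\in\R$, and let $w_i$ be the Gaussian kernel density at $y_i$. One new point at the origin, of arbitrarily small mass, then has the largest weight by a fixed margin, and the barcode jumps. So one may ask whether \emph{any} choice of weights makes \eqref{eq:max} continuous in $\nu$, and if so, how robust it can be.

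A different use of alpha complexes was proposed in \cite{CC}, and carried over to the sphere in \cite{CD}. There the logarithm of a kernel density estimator $f$ is shown to be $c$-convex, so that it has a transport map $T$, and the vertices are sampled from the pushforward of $f$ under $T$. Carlsson and DePaul point out that this reverses the usual logic of optimal transport, since the potential is the input and the measures come second. They also prove that the pushforward does not depend on the embedding dimension. We will answer the question above by prescribing the pushforward and solving for the potential.

\subsection{Weights from optimal transport}

Let $c(x,y)=|x-y|^2/2h^2$, and normalize Lebesgue measure so that $e^{-c(\cdot,y)}$ has integral one. There is a unique choice of weights for which the envelope
\[
g(x)=\max_i\, w_ie^{-c(x,y_i)}
\]
has mass $1/N$ on the region where the $i$th term is largest, for every $i$. Write $F_\nu$ for the function \eqref{eq:max} with these weights. Note that its kernel is wider than that of $g$. For $k\geq1$, set
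\[
\omega_k(\epsilon)=\begin{cases}\epsilon & k=1,\\ \epsilon\log^2(2/\epsilon) & k=2,\\ \epsilon^{2/k} & k\geq3.\end{cases}
\]
The main result is the following.

\begin{thma}
Fix $h$, and let $\man\subset\R^d$ be a $k$-dimensional submanifold of positive reach, where $\man=\R^d$ is allowed. Then
\begin{enumerate}
\item The weights are found by minimizing a convex function, and depend only on the pairwise distances. The assignment $\nu\mapsto F_\nu$ extends to all probability measures.
\item Suppose $\nu$ is supported on $\man$, and $\nu'$ is obtained by replacing mass $\epsilon$ arbitrarily and moving the rest by at most $\delta$, where $0<\epsilon,\delta\leq1/2$. Then
\[
\|F_\nu-F_{\nu'}\|_\infty\leq C\,\omega_k(\epsilon)+\delta\, e^{C\sqrt{\log(1/\delta)}},
\]
with $C$ independent of the measures and the number of points. The same bound holds for the bottleneck distance between the barcodes.
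\item On the flat torus $(S^1)^k\subset\R^{2k}$, no isometry-invariant rule for the weights in \eqref{eq:max} has a better exponent in $\epsilon$ or in $\delta$. This holds already for the degree zero barcode, measured relative to $\max F$.
\end{enumerate}
\end{thma}

Thus the best possible H\"older exponent for alpha complexes on the data, in the Prokhorov metric, is $\min(1,2/k)$, and it is attained for $k\geq3$. It depends on the intrinsic dimension, although the outliers may lie anywhere.

The envelope $g$ is a known object. It is one step of the Jordan--Kinderlehrer--Otto scheme for the heat equation \cite{JKO}, a form of which is used in particle methods (see \cite{Natale} and its references), and it satisfies an $L^1$ contraction principle \cite{JKT}. Power diagrams with prescribed masses go back at least to \cite{AHA}. So the first item is essentially standard, and our contribution is the other two. Topology requires a uniform bound, and $g$ itself can change by $\epsilon^{1/d}$. The wider kernel is what repairs this.

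To control outliers, we show that a new point can raise $F$ by $M$ only if it raises $g$ on a region of width $\sqrt M$ along $\man$, and of constant width across it. A capacity estimate then bounds the mass of the outliers from below. To control displacements, we start from an $L^2$ estimate for the weights. This is an analogue of the estimate for Brenier potentials with a fixed source that underlies the sharp stability theorems of \cite{OpenAI,Ruan}, and the use of Brunn--Minkowski type inequalities for such purposes appears in \cite{DM}. We upgrade it to a uniform estimate by a recursion based on a maximum principle.

\subsection{Application to corrupted samples}

In the experiment of \cite{CD}, a single alpha complex had the homology of a torus, with no need for persistence. In Section \ref{sec:app} we prove a statement of this kind for $F_\nu$. Given a large sample from a compact manifold, of which a small fixed fraction has been corrupted adversarially, one level of the filtration is homotopy equivalent to the manifold. The only parameters are the bandwidth and the level, and neither depends on $N$.

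\section{Background on transport and alpha complexes}

We collect the facts that we need, following the conventions of \cite{Villani}. By rescaling, we take $h=1$ until Section \ref{sec:app}, so that $c(x,y)=|x-y|^2/2$. Let $\sigma$ be $(2\pi)^{-d/2}$ times Lebesgue measure, let $\gamma$ be the standard Gaussian measure on any Euclidean space, and write $|\nu|$ for total mass.

\begin{defn}
A function $\psi:\R^d\to\R$ is \emph{$c$-convex} if $\psi(x)+|x|^2/2$ is convex. Its \emph{$c$-transform} and \emph{transport map} are
\[
\psi^c(y)=\inf_x\,(\psi(x)+c(x,y))\in[-\infty,\infty),\qquad T(x)=x+\nabla\psi(x).
\]
\end{defn}

The map $T$ is monotone and defined almost everywhere. By Legendre duality,
\begin{equation}\label{eq:dual}
\psi(x)=\sup_y\,(\psi^c(y)-c(x,y)),\qquad \psi^c(T(x))=\psi(x)+c(x,T(x)).
\end{equation}

Two measures of equal mass are \emph{$(\epsilon,\delta)$-close} if they have a coupling that gives mass at most $\epsilon$ to $\{|y-y'|>\delta\}$. By Strassen's theorem, the Prokhorov distance between two probability measures is the infimum of those $\epsilon$ for which they are $(\epsilon,\epsilon)$-close.

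For $F$ as in \eqref{eq:max}, the \emph{power cell} of $y_i$ is the convex set on which the $i$th term is maximal. The weighted alpha complex at level $a>0$ is the nerve of the intersections of these cells with $\{F\geq a\}$. It is homotopy equivalent to $\{F\geq a\}$, compatibly with inclusions \cite{Edels}. For continuous functions vanishing at infinity, the bottleneck distance between the super-level barcodes is at most the uniform distance \cite{CSGO}.

Finally, if $\man$ is a submanifold of reach at least $R$, then by \cite[Theorem 4.18]{Federer},
\begin{equation}\label{eq:reach}
|\eta\cdot(q-p)|\leq|\eta|\,|q-p|^2/2R\qquad(p,q\in\man,\ \eta\perp T_p\man).
\end{equation}

\section{Alpha shapes for measures}

This section defines the filtration of an arbitrary measure, and proves Theorem \ref{thm:main}, the precise form of Theorem A.

\subsection{The potential of a measure}

\begin{defn}
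A \emph{potential} of a nonzero finite measure $\nu$ on $\R^d$ is a $c$-convex function $\psi$ satisfying $T_*(e^\psi\sigma)=\nu$. In this case we set
\begin{equation}\label{eq:defF}
g_\nu=e^\psi,\qquad F_\nu(z)=\sup_x\, g_\nu(x)e^{-c(x,z)}.
\end{equation}
For the zero measure, both functions are zero.
\end{defn}

If $f$ is a Gaussian kernel density estimator, then $\log f$ is $c$-convex \cite{CC}. Hence $f=g_\nu$ for $\nu=T_*(f\sigma)$, the measure from which \cite{CC} samples its vertices. The passage from $g_\nu$ to $F_\nu$ is a sup-convolution, as in \cite{LL}.

Integrating \eqref{eq:dual} gives $e^{\psi^c(y)}\leq|\nu|$. So if $|\nu|\leq1$, then $g_\nu$ is bounded by $1$ and is $1$-Lipschitz. It is also clear that $\|F_\nu-F_{\nu'}\|_\infty\leq\|g_\nu-g_{\nu'}\|_\infty$.

Suppose now that $\nu$ consists of masses $m_i>0$ at finitely many points $y_i$, with repetitions allowed. For $u\in\R^N$, define
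\[
\psi_u(x)=\max_i\,(u_i-c(x,y_i)),\qquad Z(u,y)=\int e^{\psi_u}d\sigma,
\]
and let $V_i$ be the cell where the $i$th term is maximal. The function $Z$ is convex in $u$.

Intrinsic dimension enters through the following condition.

\begin{defn}\label{def:flat}
A set $\man\subset\R^d$ is \emph{$(k,\kappa)$-flat} if for each $p\in\man$ there is a $k$-dimensional linear subspace $L_p$ such that
\[
H_p=\{\eta\in L_p^\perp:\ |\eta\cdot(q-p)|\leq|q-p|^2/32\text{ for all }q\in\man\}
\]
has Gaussian measure at least $\kappa>0$ in $L_p^\perp$.
\end{defn}

Every set is $(d,1)$-flat. A $k$-manifold of reach $R$ is $(k,\kappa)$-flat for some $\kappa$, since $H_p$ contains the ball of radius $R/16$ by \eqref{eq:reach}. The condition passes to subsets, and is preserved, with the same $\kappa$, by isometric embeddings $\R^d\hookrightarrow\R^{d'}$.

\begin{thm}\label{thm:main}
Let $k\geq1$ and $0<\epsilon,\delta\leq1/2$. Then we have
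\begin{enumerate}
\item\label{item:exist} Every nonzero finite measure has a unique potential. For masses $m_i$ at points $y_i$, it is $\psi_u$, where $u$ is the unique minimizer of $Z(u,y)-\sum_im_iu_i$, and
\begin{equation}\label{eq:finiteF}
F_\nu(z)=\max_i\, e^{u_i}e^{-|z-y_i|^2/4}.
\end{equation}
The vector $u$ depends only on the masses and the pairwise distances.

\item\label{item:stable} If $\nu,\nu'$ are $(\epsilon,\delta)$-close probability measures and $\supp\nu$ is $(k,\kappa)$-flat, then
\[
\|F_\nu-F_{\nu'}\|_\infty\leq C_{k,\kappa}\,\omega_k(\epsilon)+\delta\,e^{C_d\sqrt{\log(1/\delta)}}.
\]
If both are empirical measures of $N$ points, then the last term may be replaced by $\delta\,e^{C\sqrt{\log(N/\delta)}}$, with an absolute constant $C$.

\item\label{item:sharp} Consider any isometry-invariant rule that assigns weights to the support points of finitely supported probability measures on $\R^{2k}$, and let $\tilde F_\nu$ be the resulting function \eqref{eq:max}. If $\epsilon=n^{-k}$ for an integer $n\geq2$, then there are $(\epsilon,0)$-close measures $\nu,\nu'$, with $\nu$ supported on $(S^1)^k$, whose degree zero barcodes are at bottleneck distance at least $\frac14\epsilon^{2/k}\max\tilde F_\nu$. Likewise, there is a $(0,\delta)$-close pair at distance at least $C^{-1}\delta\max\tilde F_\nu$.
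\end{enumerate}
\end{thm}

The second form of item \ref{item:stable} does not involve the ambient dimension. The factor $\max\tilde F_\nu$ in item \ref{item:sharp} only accounts for rules that shrink all the weights toward zero. For our rule it is bounded below on the torus, because $1=\int g_\nu\,d\sigma\leq\max F_\nu\int e^{-\dist(x,(S^1)^k)^2/2}d\sigma$.

To see why the kernel has to be widened, let $\nu$ be uniform on the vertices of a regular simplex, and add mass $\epsilon$ at its center. The new cell is a simplex of diameter about $\epsilon^{1/d}$, so $g_\nu$ rises at the center by at least a constant times $\epsilon^{1/d}$. In $F_\nu$, the new point is hidden by the old ones.

\subsection{Proof of Theorem \ref{thm:main}}

The proof takes eight lemmas. The first three construct the potential, the next two treat outliers, and the last three treat displacements. The letter $C$ denotes a constant that may change from line to line. Primes and subscripts on $\psi,g,T,F,u,V_i$ match those on the measure.

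The first lemma is the contraction principle of \cite{JKT}. We include a proof because our measures are singular.

\begin{lemma}\label{lem:compare}
If $\psi,\psi'$ are potentials of $\nu,\nu'$, then
\[
\int(g'-g)_+\,d\sigma\leq\sup_A\,(\nu'(A)-\nu(A)).
\]
In particular, potentials are unique, and $\nu'\leq\lambda\nu$ implies $g'\leq\lambda g$ and $F'\leq\lambda F$.
\end{lemma}

\begin{proof}
Let $U=\{\psi'>\psi\}$ and $A=\{\psi'^c>\psi^c\}$. For almost every $x$, \eqref{eq:dual} gives
\begin{equation}\label{eq:sandwich}
(\psi'^c-\psi^c)(T(x))\leq(\psi'-\psi)(x)\leq(\psi'^c-\psi^c)(T'(x)).
\end{equation}
Thus $T^{-1}(A)\subset U\subset T'^{-1}(A)$ up to null sets, and $\int_U(g'-g)\,d\sigma\leq\nu'(A)-\nu(A)$. For the last statement, note that $\psi+\log\lambda$ is a potential of $\lambda\nu$.
\end{proof}

\begin{lemma}\label{lem:finite}
Item \ref{item:exist} holds for finitely supported measures. The minimizer $u$ is continuous in $(m,y)$, and satisfies $u_i=\psi^c(y_i)$ and $m_i\leq e^{u_i}\leq|\nu|$. Moreover,
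\begin{equation}\label{eq:moment}
\int|x-T(x)|\,g\,d\sigma\leq C_d|\nu|.
\end{equation}
\end{lemma}

\begin{proof}
A minimizer exists because $Z\geq\max_ie^{u_i}$. Repeated points receive equal values $u_i$, as otherwise the smaller could be raised without changing $Z$, so we may merge them. For distinct points the cells overlap in null sets, and $Z$ is $C^1$ by dominated convergence, with
\begin{equation}\label{eq:gradZ}
\partial_{u_i}Z=\int_{V_i}e^{\psi_u}d\sigma,\qquad \nabla_{y_i}Z=\int_{V_i}(x-y_i)e^{\psi_u}d\sigma.
\end{equation}
At a minimizer we therefore have $m_i=e^{u_i}\gamma(V_i-y_i)$. Since $T=y_i$ inside $V_i$, this says that $\psi_u$ is the potential, and $u_i=\psi^c(y_i)$ by \eqref{eq:dual}. Uniqueness and the bounds on $u_i$ follow, and together they imply continuity. Maximizing each term over $x$ in \eqref{eq:defF} gives \eqref{eq:finiteF}. The function $Z$ is unchanged by isometries and, by Fubini's theorem, by adding coordinates.

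The map $x\mapsto(x+T(x))/2$ is injective because $T$ is monotone, and it scales volume by $2^{-d}$ on each cell. For $x\in V_i$ we have $g((x+y_i)/2)\geq g(x)e^{3|x-y_i|^2/8}$. Hence $\int e^{3|x-T(x)|^2/8}g\,d\sigma\leq2^d|\nu|$, which implies \eqref{eq:moment}.
\end{proof}

Say that a sequence of finitely supported measures $\nu_n$ \emph{approximates} $\nu$ if $\nu_n$ is $(0,1/n)$-close to a measure obtained from $\nu$ by discarding mass at most $1/n$.

\begin{lemma}\label{lem:crude}
Let $\theta=(d+1)^{-2}$, and let $\nu,\nu'$ have mass at most one.
\begin{enumerate}
\item\label{item:crudemove} If $\nu,\nu'$ are finitely supported and $(0,\delta)$-close with $\delta\leq1$, then $\|g-g'\|_1+\|g-g'\|_\infty\leq C_d\delta^\theta$.
\item\label{item:crudeadd} If $\nu'=\nu+\beta$ is finitely supported, where $\beta\geq0$ gives every unit ball mass at most $\alpha\leq1$, then $\|g-g'\|_\infty\leq C_d\alpha^\theta$.
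\item\label{item:limit} Any $\nu\neq0$ has a potential, and $g_{\nu_n}\to g_\nu$ uniformly whenever $\nu_n$ approximates $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g-g'$ is $2$-Lipschitz and bounded by $1$, for every $x_0$ we have
\begin{equation}\label{eq:interp}
|g(x_0)-g'(x_0)|^{d+1}\leq C\int_{B(x_0,1)}|g-g'|\,d\sigma.
\end{equation}

For item \ref{item:crudemove}, write both measures with the same masses $m_i$, at points with $|y_i-y_i'|\leq\delta$. On $V_i$ we have $\psi-\psi'\leq u_i-u_i'+\delta|x-y_i|+\delta^2/2$. Integrate against $g\sigma$, dividing the mass of a repeated cell among its indices in proportion to the $m_i$. By \eqref{eq:moment},
\[
\int(\psi-\psi')g\,d\sigma\leq\sum_im_i(u_i-u_i')+C\delta.
\]
Adding the symmetric inequality gives $\int(\psi-\psi')(g-g')\,d\sigma\leq C\delta$. The integrand is at least $(g-g')^2/(g+g')$, so $\|g-g'\|_1\leq C\sqrt\delta$ by Cauchy--Schwarz. Now use \eqref{eq:interp}.

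For item \ref{item:crudeadd}, let $\chi(x)=(1-|x-x_0|/r)_+$ with $r=2\alpha^{-1/(d+1)}$. By \eqref{eq:moment}, the integral $\int\chi g\,d\sigma$ is within $C/r$ of $\int\chi\,d\nu$, and likewise for $\nu'$. So $\int\chi(g'-g)\,d\sigma\leq C(\alpha r^d+1/r)$. Since $g'\geq g$, and $\chi\geq1/2$ on $B(x_0,1)$, the claim follows from \eqref{eq:interp}.

For item \ref{item:limit}, let $n\leq n'$. Gluing couplings shows that $\nu_n$ and $\nu_{n'}$ become $(0,2/n)$-close after mass at most $1/n$ is discarded from each. By Lemma \ref{lem:compare}, item \ref{item:crudemove} and \eqref{eq:interp}, the functions $g_{\nu_n}$ converge in $L^1$ and uniformly to some $g\not\equiv0$. The convex functions $\psi_n+|x|^2/2$ are bounded above by $|x|^2/2$ and have a finite limit at some point, so their limit is finite everywhere. Their gradients therefore converge almost everywhere, and the identity $(T_n)_*(g_{\nu_n}\sigma)=\nu_n$ passes to the limit.
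\end{proof}

Next comes the capacity estimate, whose proof compares averages over balls in the manner of Morrey and Campanato. For a convex function $P$, write
\[
D_P(x',x)=P(x')-P(x)-\nabla P(x)\cdot(x'-x),
\]
and let $B_s\subset\R^k$ be the ball of radius $s$ about the origin.

\begin{lemma}\label{lem:capacity}
Let $0<M\leq1$ and $A>0$, and let $P:\R^k\to\R$ be convex with $P(\zeta)\leq-M+2|\zeta|^2$. Suppose $W,G\geq0$ are bounded measurable functions such that
\[
W\geq\min(-P,M/2),\qquad \int_{B_1}(W+G/M)\,d\zeta\leq A,
\]
and such that for almost every $\zeta$ and every $\zeta'$,
\begin{equation}\label{eq:gap}
W(\zeta)-W(\zeta')\leq G(\zeta)+D_P(\zeta',\zeta).
\end{equation}
Then $C_kA$ is at least $M$ if $k=1$, at least $M/\log^2(2/M)$ if $k=2$, and at least $M^{k/2}$ if $k\geq3$.
\end{lemma}

\begin{proof}
Define $s_0\geq\sqrt{M/8}$ by $P(0)=-8s_0^2$. On $B_{s_0}$ we have $2P(\zeta)\leq P(0)+P(2\zeta)\leq-M$, so $W\geq M/2$ there. If $s_0\geq1$, then $CA\geq M$ and we are done, so assume $s_0<1$.

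Let $s_0\leq s\leq1$. The upper bound on $P$ and the inequality $P(\zeta)\geq2P(0)-P(-\zeta)$ give $|P|\leq34s^2$ on $B_{3s}$. By convexity, $P$ is $Cs$-Lipschitz on $B_{2s}$. Let $0<\lambda\leq1$, and let $p(r)$ be the restriction of $P$ to a ray from the origin. At the point $\zeta$ of this ray with $|\zeta|=r\leq s$,
\[
D_P((1+\lambda)\zeta,\zeta)\leq\lambda s\,(p'(r+\lambda s)-p'(r)).
\]
The integral of the last factor over $0\leq r\leq s$ is
\[
(p(s+\lambda s)-p(s))-(p(\lambda s)-p(0))\leq C\lambda s^2,
\]
and the radius of a uniform point of $B_s$ has density at most $k/s$. Let $\overline W(s)$ be the mean of $W$ on $B_s$. Averaging \eqref{eq:gap} over $B_s$, with $\zeta'=(1+\lambda)\zeta$, gives
\[
\overline W(s)-\overline W((1+\lambda)s)\leq C(AMs^{-k}+\lambda^2s^2).
\]

We now pass from $s$ to $s'=\min(2s,1)$ in $n$ steps of equal ratio, for which $\lambda\leq1/n$. The total is at most $C(nAMs^{-k}+s^2/n)$. Taking $n=\lceil(s^{k+2}/AM)^{1/2}\rceil$ yields
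\[
\overline W(s)-\overline W(s')\leq C\big(\sqrt{AM}\,s^{1-k/2}+AMs^{-k}\big).
\]
Summing over the values $s=2^js_0<1$, and using $\overline W(1)\leq CA$, we obtain
\[
M/2\leq CA+CAM^{1-k/2}+C\sqrt{AM}\,\Sigma,\qquad\Sigma=\sum_ss^{1-k/2}.
\]
One of the three terms is at least $M/6$, so $CA\geq\min(M,M^{k/2},M/\Sigma^2)$. Finally, $\Sigma$ is at most $C$, $C\log(2/M)$ and $CM^{1/2-k/4}$ in the three cases.
\end{proof}

\begin{lemma}\label{lem:outlier}
Let $\nu_0\leq\nu_1$ be finitely supported, with $|\nu_1|\leq1$ and $|\nu_1|-|\nu_0|\leq\epsilon\leq1/2$. If $\supp\nu_0$ is $(k,\kappa)$-flat, then
\[
0\leq F_1-F_0\leq C_{k,\kappa}\,\omega_k(\epsilon).
\]
\end{lemma}

\begin{proof}
The lower bound is Lemma \ref{lem:compare}. If $\nu_0=0$ then $F_1\leq\epsilon$, so suppose $\nu_0\neq0$. Fix a point $z$ at which $\Delta=F_1(z)-F_0(z)$ exceeds $\epsilon$, and put $\tau=F_1(z)$ and $M=\Delta/\tau$. Then $\tau\leq1$ and $\epsilon<M\leq1$.

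We first construct $W$ and $G$. Let $w=\psi_1-\psi_0\geq0$, and let $v=\psi_1^c-\psi_0^c\in[0,\infty]$ on $\supp\nu_1$. Set
\[
W=\min(w,M/2),\qquad W_0=\min(v\circ T_0,M/2),\qquad G=W-W_0.
\]
By \eqref{eq:sandwich} we have $v\circ T_0\leq w\leq v\circ T_1$. Hence $G\geq0$, and
\[
\int Wg_1\,d\sigma\leq\int\min(v,M/2)\,d\nu_1\leq\int W_0g_0\,d\sigma+M\epsilon\leq\int W_0g_1\,d\sigma+M\epsilon.
\]
We also have $Wg_1\leq2(1-e^{-w})g_1=2(g_1-g_0)$. Together these give
\begin{equation}\label{eq:energy}
\int(W+G/M)\,g_1\,d\sigma\leq3\epsilon.
\end{equation}

We next construct $P$. Choose $y\in\supp\nu_1$ attaining the maximum in \eqref{eq:finiteF} at $z$, and translate so that $z=-y$. Then $\log\tau=\psi_1^c(y)-|y|^2$. Let
\[
q(x)=\psi_1^c(y)-c(x,y)\leq\psi_1(x),\qquad P=\psi_0-q.
\]
Thus $w\geq-P$, and $P$ is convex, since it differs from $\psi_0+|x|^2/2$ by an affine function. For almost every $x$ and every $x'$, \eqref{eq:dual} gives
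\[
w(x')\geq\psi_1^c(T_0(x))-c(x',T_0(x))-\psi_0(x')=v(T_0(x))-D_P(x',x).
\]
So $W(x')\geq W_0(x)-D_P(x',x)$, which is \eqref{eq:gap} on $\R^d$.

Since $F_0(z)\leq\tau e^{-M}$, each point $y_j\in\supp\nu_0$ satisfies
\[
\psi_0^c(y_j)-|y+y_j|^2/4\leq\psi_1^c(y)-|y|^2-M.
\]
Substituting this into $\psi_0=\max_j(\psi_0^c(y_j)-c(\cdot,y_j))$, we find that
\begin{equation}\label{eq:Pbound}
P(x)\leq-M+\max_j\big(x\cdot(y_j-y)-|y_j-y|^2/4\big).
\end{equation}
The quadratic term here is the gain from the wider kernel.

Finally, we restrict to a $k$-dimensional slice. Let $p$ be a point of $\supp\nu_0$ nearest to $y$, so that $|y_j-p|\leq2|y_j-y|$. In the notation of Definition \ref{def:flat}, let
\[
H=\{\eta\in H_p:\ \eta\cdot(y-p)\geq0,\ \ |\eta\cdot y|\leq2|y|/\sqrt\kappa\}.
\]
By the symmetry of $H_p$ and Chebyshev's inequality, $\gamma(H)\geq\kappa/4$. For $\eta\in H$ we have $\eta\cdot(y_j-y)\leq\eta\cdot(y_j-p)\leq|y_j-y|^2/8$. Then \eqref{eq:Pbound} gives
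\[
P(\zeta+\eta)\leq-M+2|\zeta|^2\qquad(\zeta\in L_p,\ \eta\in H).
\]
Moreover, $g_1\sigma\geq e^q\sigma=\tau e^{|y|^2/2+x\cdot y}\gamma$. When $x=\zeta+\eta$ with $|\zeta|\leq1$ and $\eta\in H$, the exponent is at least $-(1+2/\sqrt\kappa)^2/2$. So \eqref{eq:energy} implies
\[
\int_H\int_{B_1}(W+G/M)(\zeta+\eta)\,d\zeta\,d\gamma(\eta)\leq C\epsilon/\tau.
\]
By Fubini's theorem, some slice $L_p+\eta$ satisfies all the hypotheses of Lemma \ref{lem:capacity}, with $A=C\epsilon/\tau$. For $k\geq3$ this gives $\Delta=\tau M\leq C\tau^{1-2/k}\epsilon^{2/k}\leq C\epsilon^{2/k}$. For $k=1$ it gives $\Delta\leq C\epsilon$, and for $k=2$ it gives $\Delta\leq C\epsilon\log^2(2/M)\leq C\omega_2(\epsilon)$.
\end{proof}

We turn to displacements. Fix masses with $m_i\geq1/n$ and $\sum_im_i\leq1$, so that there are at most $n$ of them. Let $y,y'$ be two configurations with $|y_i-y_i'|\leq\delta\leq1/2$, and let $u,u'$ be their minimizers. Write
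\begin{equation}\label{eq:setup}
w=u'-u,\qquad\|w\|_m^2=\sum_im_i|w_i|^2,\qquad r=2\sqrt{\log(n/\delta)}.
\end{equation}
The next two lemmas do not involve $d$. In proving them, we may therefore replace $y_i,y_i'$ by $(y_i,\lambda e_i),(y_i',\lambda e_i)\in\R^{d+N}$, and let $\lambda\to0$ using Lemma \ref{lem:finite}. So we may assume that every configuration on the segment from $y$ to $y'$ consists of distinct points.

\begin{lemma}\label{lem:ltwo}
We have $\|w\|_m\leq(r+1)\|y'-y\|_m$.
\end{lemma}

\begin{proof}
First, if convex sets $V,V'$ have Gaussian barycenters $b,b'$, then
\begin{equation}\label{eq:PL}
\gamma\big(\tfrac12(V+V')\big)\geq\sqrt{\gamma(V)\gamma(V')}\;e^{|b-b'|^2/8}.
\end{equation}
Indeed, for any vector $\xi$, the Gaussian density $\varphi$ satisfies
\[
\varphi\big(\tfrac{x+x'}2\big)=\sqrt{\varphi(x)\varphi(x')}\,e^{|x-x'|^2/8}\geq e^{-|\xi|^2/2}\sqrt{\varphi(x)e^{\xi\cdot x}}\sqrt{\varphi(x')e^{-\xi\cdot x'}}.
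\]
Applying the Pr\'ekopa--Leindler inequality and then Jensen's inequality, with $\xi=(b-b')/2$, gives \eqref{eq:PL}.

Now consider one configuration of distinct points with two mass vectors $m,m^*$. Let $V_i,V_i^*$ be the cells of the two minimizers, and let $b_i,b_i^*$ be the Gaussian barycenters of $V_i-y_i$ and $V_i^*-y_i$. The inequalities that define a cell are affine in $(x,u)$. So the $i$th cell of the average of the two minimizers contains $(V_i+V_i^*)/2$. By \eqref{eq:PL} and the convexity of $Z$,
\[
\sum_i\sqrt{m_im_i^*}\,e^{|b_i-b_i^*|^2/8}\leq\sum_i\frac{m_i+m_i^*}2,
\]
and therefore
\begin{equation}\label{eq:bary}
\sum_i\sqrt{m_im_i^*}\,|b_i-b_i^*|^2\leq4\sum_i\big(\sqrt{m_i}-\sqrt{m_i^*}\big)^2.
\end{equation}
Also $\gamma(V_i-y_i)\geq m_i\geq1/n$. Jensen's inequality then gives $e^{|b_i|^2}\leq n\int e^{b_i\cdot x}d\gamma=ne^{|b_i|^2/2}$, so $|b_i|\leq r$.

Let $\Phi(m,y)=\max_u(\sum_im_iu_i-Z(u,y))$. The maximizer is unique and continuous, so the envelope theorem and \eqref{eq:gradZ} give $\partial_{m_i}\Phi=u_i$ and $\nabla_{y_i}\Phi=-m_ib_i$. Take $m_i^*=m_i(1+tw_i)$ for small $t>0$. Then
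\begin{multline*}
\Phi(m^*,y')-\Phi(m,y')-\Phi(m^*,y)+\Phi(m,y)\\
=-\int_0^1\sum_i(y_i'-y_i)\cdot\big(m_i^*(b_i^*-b_i)+tm_iw_ib_i\big)\,ds,
\end{multline*}
where the barycenters are taken at the configuration $(1-s)y+sy'$. The left side is $t\|w\|_m^2+o(t)$. By \eqref{eq:bary} we have $\|b^*-b\|_m\leq t\|w\|_m+o(t)$, uniformly in $s$. So the right side is at most $t(1+r)\|w\|_m\|y'-y\|_m+o(t)$, and the lemma follows as $t\to0$.
\end{proof}

\begin{lemma}\label{lem:maxp}
If $y_i=y_i'$ for all $i$ outside a set $S$, then
\[
\max_i|w_i|\leq\max_{i\in S}|w_i|+(r+1)\delta,
\]
where the maximum over the empty set is zero.
\end{lemma}

\begin{proof}
Let $s$ be the right side. By symmetry, it suffices to show that $A=\{i:w_i>s\}$ is empty. Note that $A$ is disjoint from $S$. Define
\[
B=\bigcup_j\{x\in V_j':(x-y_j')\cdot(y_j'-y_j)>r\delta\}.
\]
Since $e^{u_j'}\leq1$, the Gaussian tail bound gives $\int_Bg'\,d\sigma\leq ne^{-r^2/2}=\delta^2/n$.

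Let $i\in A$. Then $\psi'\geq\psi+w_i$ on $V_i$, and at any $x\in V_i\cap V_j'$ we have
\[
w_i\leq\psi'(x)-\psi(x)\leq w_j+c(x,y_j)-c(x,y_j').
\]
Suppose $x\notin B$, so that the difference of the costs is at most $(r+1)\delta$. Since $w_i>s$, this rules out $j\in S$. The difference is then zero, and so $j\in A$. Thus $\bigcup_{i\in A}V_i\subset B\cup\bigcup_{j\in A}V_j'$, and integrating $g'$ gives
\[
\sum_{i\in A}m_ie^{w_i}\leq\delta^2/n+\sum_{j\in A}m_j.
\]
But each $i\in A$ has $m_i(e^{w_i}-1)>\delta/n$, so $A$ is empty.
\end{proof}

\begin{lemma}\label{lem:move}
In the setting of \eqref{eq:setup}, we have $\|g-g'\|_\infty\leq\delta\,e^{C\sqrt{\log(n/\delta)}}$ for an absolute constant $C$. For arbitrary $(0,\delta)$-close finitely supported measures of mass at most one, with $\delta\leq 1/2$, we have $\|g-g'\|_\infty\leq\delta\,e^{C_d\sqrt{\log(1/\delta)}}$.
\end{lemma}

\begin{proof}
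Call a configuration a \emph{hybrid} if its $i$th point is $y_i$ or $y_i'$ for every $i$. Let $E(\mu)$ be the largest value of $\|u(a)-u(b)\|_\infty$ over pairs of hybrids $a,b$ that differ on a set of indices of mass at most $\mu$. Then $E(\mu)=0$ for $\mu<1/n$. Let $K$ be the least positive integer with $4^{K^2}>n$, and put $s=2^K(r+1)\delta$. We claim that
\begin{equation}\label{eq:recursion}
E(\mu)\leq2s+2E(4^{-K}\mu).
\end{equation}

Suppose $a,b$ differ on a set $S$ of mass at most $\mu$, and let $S^*\subset S$ consist of the indices with $|u_i(a)-u_i(b)|>s$. By Lemma \ref{lem:ltwo} and Chebyshev's inequality, $S^*$ has mass at most $4^{-K}\mu$. Let $a^*$ be the hybrid that agrees with $b$ on $S^*$, and with $a$ elsewhere. Then $\|u(a)-u(a^*)\|_\infty\leq E(4^{-K}\mu)$. The hybrids $a^*$ and $b$ differ only on $S\setminus S^*$, where their minimizers differ by at most $s+E(4^{-K}\mu)$. By Lemma \ref{lem:maxp}, $\|u(a^*)-u(b)\|_\infty\leq2s+E(4^{-K}\mu)$, which proves \eqref{eq:recursion}.

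Applying it $K$ times gives $\|w\|_\infty\leq E(1)\leq2\cdot4^K(r+1)\delta$. Since $u_i,u_i'\leq0$, we have $\|g-g'\|_\infty\leq\|w\|_\infty+\delta$. The first statement follows because $K\leq1+\sqrt{\log n}$.

For the second, we may assume $\delta\leq1/4$. Take a coupling, round both points of each pair to the lattice $\lambda\mathbb Z^d$ with $\lambda=\delta^{1/\theta}/\sqrt d$, and merge equal pairs. By Lemma \ref{lem:crude}, this changes $g$ and $g'$ by at most $C\delta$. Paired points are now within $2\delta$, so at most $C\lambda^{-2d}$ pairs have a point in any given unit ball. Discard the pairs of mass less than $1/n$, where $n=C\lambda^{-2d}\delta^{-1/\theta}$. By item \ref{item:crudeadd} of Lemma \ref{lem:crude}, this again costs at most $C\delta$. The first statement applies to what remains, with $2\delta$ in place of $\delta$, and $\log n\leq C_d\log(1/\delta)$.
\end{proof}

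It remains to assemble these pieces.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Item \ref{item:exist} follows from Lemmas \ref{lem:compare}, \ref{lem:finite} and \ref{lem:crude}, after scaling the total mass.

For item \ref{item:stable}, take a coupling $\Pi$ that witnesses closeness. Cut a large bounded part of $\supp\Pi$ into finitely many pieces of diameter at most $1/n$, each contained in $\{|y-y'|\leq\delta\}$ or its complement, and collapse each piece to one of its points. The marginals approximate $\nu$ and $\nu'$. By Lemma \ref{lem:crude}, we may therefore assume that both measures are finitely supported, of equal mass at most one.

Write $\nu=\nu_0+\beta$ and $\nu'=\nu_0'+\beta'$, where $\nu_0,\nu_0'$ are $(0,\delta)$-close and $|\beta|=|\beta'|\leq\epsilon$. By Lemma \ref{lem:outlier}, both $F_\nu$ and $F_{\nu_0+\beta'}$ lie between $F_{\nu_0}$ and $F_{\nu_0}+C\omega_k(\epsilon)$. Lemma \ref{lem:move} then compares $F_{\nu_0+\beta'}$ with $F_{\nu'}$. For empirical measures of $N$ points, the coupling can be taken to be a permutation by Birkhoff's theorem, and we use the first part of that lemma with $n=N$.

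For item \ref{item:sharp}, let $\nu$ be uniform on the $N=n^k$ points of $(S^1)^k$ whose coordinates are $n$th roots of unity. Its isometry group acts transitively, so every weight equals $a=\max\tilde F_\nu$. The points are at least $2\sin(\pi/n)\geq4/n$ apart, so the $N$ balls are disjoint at all levels above $ae^{-1/n^2}$. Thus there are $N$ bars in degree zero, each of length at least $a/2n^2$. Let $\nu'$ be obtained by moving one point onto another. Whatever its weights are, it has at most $N-1$ bars in degree zero. One bar of $\nu$ is left unmatched, so the distance is at least $a/4n^2=\frac14a\epsilon^{2/k}$.

For displacements, let $\nu$ be uniform on two points of the torus at distance $2$, and move one of them so that the distance is $2+\delta$. The finite bar of $\nu$ has endpoints $(a,ae^{-1/4})$, and that of $\nu'$ has endpoints $(a',a'e^{-(2+\delta)^2/16})$ for some $a'$. Leaving the first unmatched costs at least $a/10$. Matching the two costs at least $\frac a2(e^{-1/4}-e^{-(2+\delta)^2/16})\geq a\delta/C$.
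\end{proof}

\begin{remark}
For the uniform distance, the lower bound needs neither symmetry nor extra dimensions. Take a grid of $n^k$ points with spacing $1/n$ in $\R^k$, and move a point $y$ of largest weight $a$ onto a neighbor. Then $\tilde F_{\nu'}(y)\leq e^{-1/4n^2}\max\tilde F_{\nu'}$, whereas $\tilde F_\nu(y)=\max\tilde F_\nu=a$. Hence $\|\tilde F_\nu-\tilde F_{\nu'}\|_\infty\geq\frac a2(1-e^{-1/4n^2})$.
\end{remark}

\section{Application to corrupted samples of a manifold}\label{sec:app}

We describe how the complex is built, and then show that it detects the shape of the data. In this section the bandwidth is restored, so that $c(x,y)=|x-y|^2/2h^2$ and $\sigma$ is $(2\pi h^2)^{-d/2}$ times Lebesgue measure.

\subsection{Weighting algorithm}

\begin{alg}
Given distinct points $y_i$ with masses $m_i$, and a bandwidth $h$:
\begin{enumerate}
\item Minimize the convex function $Z(u,y)-\sum_im_iu_i$ over the box $\log m_i\leq u_i\leq\log|\nu|$.
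\item Return the filtered weighted alpha complex $\Alp(\nu,a)$ of the balls with centers $y_i$ and squared radii $4h^2(u_i-\log a)$, computed for instance as in \cite{CC2}.
\end{enumerate}
\end{alg}

By \eqref{eq:gradZ}, the derivative $\partial_{u_i}Z$ is $e^{u_i}$ times the probability that a Gaussian sample around $y_i$ lands in $V_i$. It can therefore be estimated without constructing any cells. Lemma \ref{lem:compare} provides a stopping rule: if every $\partial_{u_i}Z$ is within a factor $e^{\pm\alpha}$ of $m_i$, then the computed function is within a factor $e^{\pm\alpha}$ of $F_\nu$.

\subsection{Densities on manifolds}

Let $\man$ be a compact smooth $k$-dimensional submanifold without boundary, of reach $R$, and let $\pr(z)$ denote a point of $\man$ nearest to $z$. Let $\nu$ be a probability measure with continuous density $\rho>0$ with respect to the volume of $\man$. Write $\hat F=(2\pi h^2)^{-k/2}F$.

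\begin{prop}\label{prop:density}
As $h\to0$, uniformly in $z\in\R^d$,
\[
\hat F_\nu(z)=\rho(\pr(z))\,e^{-\dist(z,\man)^2/4h^2}+o(1).
\]
\end{prop}

\begin{proof}
Fix $\alpha>0$, and choose a smooth function $\phi$ on $\man$ with $|\phi-\log\rho|\leq\alpha$. The function $\psi(x)=\max_{y\in\man}(\phi(y)-c(x,y))$ is $c$-convex, and so it is the potential of $\nu_\phi=T_*(e^\psi\sigma)$. If $y$ attains the maximum, then
\begin{equation}\label{eq:normal}
x=y-h^2\nabla\phi(y)+\eta,\qquad\eta\perp T_y\man.
\end{equation}
Conversely, suppose $x$ has this form with $|\eta|\leq R/2$. Replacing $y$ by $y'\in\man$ changes $h^2(\phi-c(x,\cdot))$ by
\[
h^2\big(\phi(y')-\phi(y)-\nabla\phi(y)\cdot(y'-y)\big)+\eta\cdot(y'-y)-|y'-y|^2/2.
\]
By \eqref{eq:reach}, this is at most $(Ch^2-\frac14)|y'-y|^2$. So $y$ is the unique maximizer when $h$ is small.

The map $(y,\eta)\mapsto x$ in \eqref{eq:normal} has Jacobian $1+O(h^2+|\eta|+|\eta|^k)$, and $c(x,y)=|\eta|^2/2h^2+O(h^2)$. Apply the area formula, integrating over $|\eta|\leq R/2$ for a lower bound and over all $\eta$ for an upper bound. This shows that $\nu_\phi$ has density $(1+O(h))(2\pi h^2)^{-k/2}e^\phi$ on $\man$. By Lemma \ref{lem:compare}, for small $h$ the function $\hat F_\nu(z)$ is within a factor $e^{\pm3\alpha}$ of
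\[
\max_{y\in\man}\rho(y)e^{-|z-y|^2/4h^2}.
\]
The terms with $|z-y|\geq\sqrt h$ are $o(1)$. The others have $\rho(y)=\rho(\pr(z))+o(1)$, by uniform continuity. Since $\alpha$ was arbitrary, the result follows.
\end{proof}

\subsection{Recovering the homotopy type}

Proposition \ref{prop:density} and Theorem \ref{thm:main} show that the alpha complex of a corrupted sample approximates the persistent homology of $\rho$. More is true at a single level. The last step of the next proof follows Niyogi, Smale and Weinberger \cite{NSW}.

\begin{prop}\label{prop:exact}
Let $0<b<\min\rho$. For every sufficiently small $h$ there is $\epsilon_0>0$ with the following property. If a finitely supported probability measure $\nu'$ is $(\epsilon_0,\epsilon_0)$-close to $\nu$, then $\Alp(\nu',a)$ is homotopy equivalent to $\man$, where $a=(2\pi h^2)^{k/2}b$.
\end{prop}

\begin{proof}
For any $\alpha>0$, we can take $h$ small, and then $\epsilon_0$ small, so that $\hat F_{\nu'}$ is uniformly within $\alpha$ of the main term in Proposition \ref{prop:density}. Hence there are $0<r_0<r_1$, depending only on $\rho$ and $b$, such that for small $\alpha$ the set $U=\{\hat F_{\nu'}\geq b\}$ contains the closed $r_0h$-neighborhood of $\man$ and lies in its $r_1h$-neighborhood. It is a union of balls of radius $O(h)$.

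We first show that their centers are within $r_0h/2$ of $\man$. Let $y$ be a center, at distance $sh>0$ from $\man$, so that $s\leq r_1$. Fix $L\geq r_1$, assume $Lh<R$, and let $z$ be the point at distance $Lh$ from $\man$ on the normal ray through $y$. If $\alpha\leq e^{-L^2/4}\max\rho$, then
\[
b\,e^{-(L-s)^2/4}\leq\hat F_{\nu'}(z)\leq2e^{-L^2/4}\max\rho.
\]
So $s\leq(4/L)\log(2\max\rho/b)$. This is at most $r_0/2$ if we choose $L$ large before choosing $\alpha$ and $h$.

Now let $z\in U$ lie in the ball centered at $y$, and write $z=p+\lambda\eta$, where $p=\pr(z)$, $\lambda\geq0$, and $\eta$ is a unit normal. By \eqref{eq:reach}, for small $h$,
\[
(y-p)\cdot\eta\leq|y-\pr(y)|+|\pr(y)-p|^2/2R\leq r_0h/2+O(h^2)\leq r_0h.
\]
Thus the distance from $p+\lambda'\eta$ to $y$ is increasing for $\lambda'\geq r_0h$. The segment from $z$ to $p$ therefore stays in the ball until it reaches the $r_0h$-neighborhood of $\man$, so it lies in $U$. These segments define a deformation retraction of $U$ onto $\man$.
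\end{proof}

The empirical measures of an independent sample from $\nu$ converge to $\nu$ almost surely in the Prokhorov metric. So Proposition \ref{prop:exact} applies to all large samples, even after an adversary replaces a fraction $\epsilon_0/2$ of the points and moves the others by $\epsilon_0/2$.

\subsection{Further extensions}

Theorem \ref{thm:main} determines the exponents, but leaves two gaps of lower order. We do not know whether some rule removes the logarithms for $k=2$, or is exactly Lipschitz in $\delta$. We have also not optimized the constants, or tested the method on data.

Spherical point clouds are covered by the theorem with $k=d-1$, or with $k=2$ when they lie on a smooth torus. Restricting $F_\nu$ to the sphere gives a filtration by unions of caps that obeys the same bound. One could instead use the cosine kernel of \cite{CD}, for which the equation defining the potential becomes an $L_p$ Aleksandrov problem in the sense of \cite{HLYZ}. Our displacement estimates use Gaussian tails, and we have not proved their analogues for that kernel.

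\begin{thebibliography}{99}

\bibitem{Anai} H.~Anai, F.~Chazal, M.~Glisse, Y.~Ike, H.~Inakoshi, R.~Tinarrage, and Y.~Umeda. DTM-based filtrations. arXiv:1811.04757, 2018.

\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20:61--76, 1998.

\bibitem{BL} A.~Blumberg and M.~Lesnick. Stability of 2-parameter persistent homology. \emph{Found. Comput. Math.}, 24:385--427, 2024.

\bibitem{BCOS} M.~Buchet, F.~Chazal, S.~Oudot, and D.~Sheehy. Efficient and robust persistent homology for measures. \emph{Comput. Geom.}, 58:70--96, 2016.

\bibitem{CC} E.~Carlsson and J.~Carlsson. Alpha shapes in kernel density estimation. arXiv:2303.12213, 2024.

\bibitem{CC2} E.~Carlsson and J.~Carlsson. Computing the alpha complex using dual active set quadratic programming. \emph{Scientific Reports}, 14:19824, 2024.

\bibitem{CD} E.~Carlsson and G.~DePaul. Alpha shapes and optimal transport on the sphere. arXiv:2412.04286, 2024.

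\bibitem{CCM} F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot. Geometric inference for probability measures. \emph{Found. Comput. Math.}, 11:733--751, 2011.

\bibitem{CSGO} F.~Chazal, V.~de Silva, M.~Glisse, and S.~Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.

\bibitem{DM} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172:3321--3357, 2023.

\bibitem{Edels} H.~Edelsbrunner. The union of balls and its dual shape. \emph{Discrete Comput. Geom.}, 13:415--440, 1995.

\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{GMM} L.~Guibas, Q.~M\'erigot, and D.~Morozov. Witnessed $k$-distance. \emph{Discrete Comput. Geom.}, 49:22--45, 2013.

\bibitem{HLYZ} Y.~Huang, E.~Lutwak, D.~Yang, and G.~Zhang. The $L_p$-Aleksandrov problem for $L_p$-integral curvature. \emph{J. Differential Geom.}, 110:1--29, 2018.

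\bibitem{JKT} M.~Jacobs, I.~Kim, and J.~Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557, 2020.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29:1--17, 1998.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.

\bibitem{Natale} A.~Natale. Gradient flows of interacting Laguerre cells as discrete porous media flows. arXiv:2304.05069, 2023.

\bibitem{NSW} P.~Niyogi, S.~Smale, and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.}, 39:419--441, 2008.

\bibitem{OpenAI} OpenAI. Sharp one-third stability of Brenier maps. Preprint, \url{https://github.com/openai/math}, 2026.

\bibitem{PWZ} J.~Phillips, B.~Wang, and Y.~Zheng. Geometric inference on kernel density estimates. In \emph{31st International Symposium on Computational Geometry}, pages 857--871, 2015.

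\bibitem{Ruan} Y.~Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{VSFK} S.~Vishwanath, B.~Sriperumbudur, K.~Fukumizu, and S.~Kuriki. Adversarially robust topological inference. arXiv:2206.01795, 2022.

\end{thebibliography}

\end{document}
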